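# A Short Proof That Strongly Efficient Strategies Are Average Optimal Under Near Reachability

Claude

*Autonomous unpublished manuscript*

We study nonhomogeneous infinite horizon optimization with finite decision sets and uniformly bounded costs. Wachs, Schochetman, and Smith proved that, under near reachability, strongly efficient strategies exist and minimize long-run average cost. They also verified near reachability for finite Markov decision processes whose ergodicity coefficients are uniformly bounded away from one. We give a short, self-contained proof of both results under the original hypotheses. The first reduces to one finite horizon inequality, obtained by their exchange of initial decisions. The second reduces to the one-line fact that a stochastic matrix contracts the span of a vector, which replaces all of their ergodicity estimates. For these Markov decision processes, the argument also shows that the expected total cost of a strongly efficient strategy exceeds the optimum at every horizon by at most a constant that does not depend on the number of states.

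*Key words*: average cost; strong efficiency; near reachability; nonhomogeneous Markov decision process; span seminorm

*MSC2020 subject classification*: Primary: 90C40; secondary: 90C39

## 1. Introduction.

Long-run average cost is a natural objective when the total cost of an infinite sequence of decisions diverges. However, it ignores the costs of any finite number of periods, so one wants an average optimal strategy that also performs well early on. One such requirement is *efficiency*: the strategy should reach each state that it visits as cheaply as possible (Halkin [4], Ryan et al. [7]). Schochetman and Smith [8] proved that efficient strategies are average optimal in deterministic problems where any feasible path can be joined exactly, within a bounded time.

A Markov decision process (MDP) becomes deterministic when the distribution of its state is taken as the new state (Bertsekas and Shreve [2]). Paths of distributions may approach one another without ever meeting. Wachs et al. [11] therefore introduced *near reachability*, together with *strong efficiency*, which compares a strategy with competitors that end nearby. Their main theorem [11, Theorem 3.1] states that strongly efficient strategies exist and are average optimal under near reachability. Their application [11, Theorem 4.1] establishes this hypothesis for finite nonhomogeneous MDPs with bounded costs and ergodicity coefficients at most $\alpha<1$.

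We know of no proof of these two theorems besides the original. For MDPs, there are related results on other classes of strategies. Hopp et al. [5] and Bean et al. [1] obtain average optimality of limit points of finite horizon optima under ergodicity conditions. Stettner [10] solves a sequence of optimality equations by span contraction.

Our proof consists of two inequalities. The first says that a strategy that is $\epsilon$-efficient at a distant horizon is nearly optimal at horizon $k$. This is a closed condition, so strongly efficient strategies inherit it. The exchange of initial decisions behind this inequality is due to Wachs et al. [11]; we separate it from the passage to the limit and drop the auxiliary sets around it. The second inequality is the classical contraction of the span (Dobrushin [3], Seneta [9]), which we prove on the spot. It controls states and costs together, and replaces the two separate estimates, the quoted matrix inequalities, and the three-lemma appendix of [11]. The only outside fact used for the two theorems is that a countable product of finite sets is compact and metrizable.

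Section 2 fixes the model, §3 proves the main theorem, and §4 treats MDPs. Section 5 compares the argument with the original. Appendix A shows that allowing randomization does not reduce the MDP result to the case of exact reachability.

## 2. The deterministic problem.

We use the model of [11]. A system with states in a metric space $(S,\rho)$ starts at $s_0$. The decisions of period $j=1,2,\ldots$ form a finite set $Y_j$. At each state $s$ attainable at the end of period $j-1$, a nonempty subset $Y_j(s)\subseteq Y_j$ is available. Choosing $d\in Y_j(s)$ leads to the state $f_j(s,d)$ at cost $c_j(s,d)$, where $|c_j(s,d)|\le b$ for a fixed $b>0$.

A *strategy* is an element of $Y=\prod_{j\ge1}Y_j$, which is compact and metrizable in the product of the discrete topologies. Any subset of $Y$ defined by a condition on finitely many decisions is closed. Let $X_N$ be the set of strategies whose first $N$ decisions are available when they are taken, and let $X=\bigcap_N X_N$ be the set of *feasible* strategies. Because some decision is always available, any member of $X_N$ can be made feasible by changing it after period $N$.

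For $x\in X_N$ and $1\le j\le k\le N$, let $s_j(x)$ be the state at the end of period $j$, with $s_0(x)=s_0$, and put
$$C(x:j,k)=\sum_{i=j}^{k}c_i(s_{i-1}(x),x_i).$$
The problem is to minimize
$$A(x)=\limsup_{k\to\infty}\frac{C(x:1,k)}{k}$$
over $X$. Its minimizers are called *average optimal* and form the set $X^a$. We measure strategies against the optimal $k$-period cost
$$V_k=\min_{y\in X}C(y:1,k)=\min_{y\in X_k}C(y:1,k),$$
which is attained because there are finitely many choices for the first $k$ decisions.

## 3. Strong efficiency and average optimality under near reachability.

The next two definitions restate those of [11].

**Definition 3.1 (Near Reachability (NR)).** Property (NR) holds if there are positive reals $b_k$ with $b_k/k\to0$, and positive integers $l_{k,\epsilon}$, with the following property. For all $k\ge1$, $\epsilon>0$, and $x,y\in X$, some $z\in X$ satisfies

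(a) $s_k(z)=s_k(y)$;

(b) $\rho(s_j(x),s_j(z))<\epsilon$ for all $j\ge k+l_{k,\epsilon}$;

(c) $|C(x:k+1,j)-C(z:k+1,j)|\le b_k$ for all $j\ge k+l_{k,\epsilon}$.

**Definition 3.2 (Strong Efficiency).** For $\epsilon>0$, the set $X_N^e(\epsilon)$ of *$N$-horizon $\epsilon$-efficient* strategies consists of those $x\in X_N$ for which
$$C(x:1,N)\le C(z:1,N)\quad\text{whenever } z\in X_N \text{ and } \rho(s_N(x),s_N(z))<\epsilon.$$
The set of *strongly efficient* strategies is
$$X^{se}=\bigcup_{\epsilon>0}\ \limsup_N X_N^e(\epsilon).$$
Here $\limsup_N X_N^e(\epsilon)$ is the set of limits in $Y$ of sequences $x^n\in X^e_{N_n}(\epsilon)$ with $N_1<N_2<\cdots$.

Property (NR) enters only through the following finite horizon statement and the condition $b_k/k\to0$.

**Lemma 3.1.** *Assume (NR). If $x\in X_N^e(\epsilon)$ and $N\ge k+l_{k,\epsilon}$, then $C(x:1,k)\le V_k+b_k$.*

**Proof.** Changing $x$ after period $N$, we may assume that $x\in X$. Let $y\in X$ attain $V_k$, and take $z$ from (NR). By (a), we may replace the first $k$ decisions of $z$ by those of $y$ without affecting its feasibility or its later states and costs. By (b), $z$ ends period $N$ within $\epsilon$ of $x$. Hence $\epsilon$-efficiency and (c) give
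$$C(x:1,N)\le C(z:1,N)=V_k+C(z:k+1,N)\le V_k+b_k+C(x:k+1,N).$$
Subtract $C(x:k+1,N)$. □

**Theorem 3.1 (Strongly Efficient Strategies Are Average Optimal).** *If (NR) holds, then $\varnothing\ne X^{se}\subseteq X^a$. Moreover, every $x\in X^{se}$ satisfies*
$$C(x:1,k)\le V_k+b_k,\qquad k=1,2,\ldots. \tag{1}$$

**Proof.** For each $N$, choose a strategy attaining $V_N$. It belongs to $X_N^e(\epsilon)$ for every $\epsilon>0$. By compactness, these strategies have a convergent subsequence, so $X^{se}\neq\varnothing$.

The set $\{x\in X_k: C(x:1,k)\le V_k+b_k\}$ is closed, being defined by the first $k$ decisions. For each $\epsilon$, it contains $X_N^e(\epsilon)$ for all large $N$, by Lemma 3.1. It therefore contains $X^{se}$. As this holds for all $k$, every $x\in X^{se}$ is feasible and satisfies (1). Dividing (1) by $k$ yields
$$A(x)\le\limsup_k \frac{V_k}{k}\le A(y)\qquad\text{for all } y\in X.\qquad\square$$

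## 4. The case of nonhomogeneous MDPs.

Consider an MDP with states $1,\ldots,m$, whose initial distribution is the row vector $\sigma_0$. In period $j$ and state $i$, a decision $d$ is chosen from a finite nonempty set $D_j(i)$. The process then moves to state $h$ with probability $p_j(i,h:d)$ at cost $q_j(i,h:d)$, where $|q_j(i,h:d)|\le b$. A *decision rule* $\delta\in D_j=\prod_i D_j(i)$ determines a stochastic matrix and a column vector of expected costs:
$$[P_j(\delta)]_{ih}=p_j(i,h:\delta(i)),\qquad [\gamma_j(\delta)]_i=\sum_{h=1}^m p_j(i,h:\delta(i))\,q_j(i,h:\delta(i))\in[-b,b].$$

To obtain a problem of the form in §2, take $S=[0,1]^m$ with $\rho(\sigma,\tau)=\|\sigma-\tau\|_\infty$ and $s_0=\sigma_0$. For probability vectors $\sigma$, set
$$Y_j(\sigma)=Y_j=D_j,\qquad f_j(\sigma,\delta)=\sigma P_j(\delta),\qquad c_j(\sigma,\delta)=\sigma\gamma_j(\delta).$$
Every sequence $x$ of decision rules is feasible. The vector $s_j(x)$ is the distribution of the MDP state after period $j$, and $C(x:1,k)$ is the expected cost of the first $k$ periods.

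For a stochastic matrix $P$, the two ergodicity coefficients used in [11] are
$$\psi(P)=\frac12\max_{i,i'}\sum_{h=1}^m|P_{ih}-P_{i'h}|\qquad\text{and}\qquad \phi(P)=1-\max_h\min_i P_{ih}.$$

**Theorem 4.1 (Near Reachability for MDPs).** *Let $0<\alpha<1$, and assume that $\psi(P_j(\delta))\le\alpha$ for all $j$ and all $\delta\in D_j$. Then (NR) holds with $b_k=2b/(1-\alpha)$ and with $l_{k,\epsilon}$ any positive integer $l$ such that $\alpha^l<\epsilon$. Hence the MDP has strongly efficient strategies, and all of them are average optimal.*

**Proof.** For a column vector $v$, let $\operatorname{sp}(v)=\max_h v_h-\min_h v_h$ and $t=(\max_h v_h+\min_h v_h)/2$, so that $|v_h-t|\le\operatorname{sp}(v)/2$. The rows of a stochastic matrix $P$ have equal sums, so
$$\operatorname{sp}(Pv)=\max_{i,i'}\sum_{h=1}^m(P_{ih}-P_{i'h})(v_h-t)\le\psi(P)\operatorname{sp}(v). \tag{2}$$

Given $x$, $y$, and $k$, put $z=(y_1,\ldots,y_k,x_{k+1},x_{k+2},\ldots)$, which satisfies (a). For $n\ge0$, let $T=P_{k+1}(x_{k+1})\cdots P_{k+n}(x_{k+n})$, the identity if $n=0$. The numbers $s_{k+n}(x)v=s_k(x)Tv$ and $s_{k+n}(z)v=s_k(y)Tv$ are both weighted averages of the entries of $Tv$. Thus $n$ applications of (2) give
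$$|s_{k+n}(x)v-s_{k+n}(z)v|\le\operatorname{sp}(Tv)\le\alpha^n\operatorname{sp}(v). \tag{3}$$

Taking the coordinate vectors for $v$ in (3) gives $\rho(s_{k+n}(x),s_{k+n}(z))\le\alpha^n$, which proves (b). Taking $v=\gamma_{k+n+1}(x_{k+n+1})$ shows that the costs of $x$ and $z$ in period $k+n+1$ differ by at most $2b\alpha^n$. Summing over $n$ proves (c). Because $b_k$ is constant, (NR) holds, and Theorem 3.1 gives the last assertion. □

The version in terms of $\phi$ [11, Corollary 4.1] follows at once.

**Corollary 4.1.** *Theorem 4.1 remains true with $\phi$ in place of $\psi$.*

**Proof.** For any rows $i,i'$ of a stochastic matrix $P$,
$$\frac12\sum_h|P_{ih}-P_{i'h}|=1-\sum_h\min(P_{ih},P_{i'h})\le\phi(P).$$
Thus $\psi(P)\le\phi(P)$. □

The optimality asserted in [11] is relative to sequences of deterministic decision rules. Because (1) is stated in terms of $V_k$, this restriction is easy to remove. We use the standard backward induction theorem (Puterman [6, Chapter 4]): in a finite horizon MDP with finitely many states and decisions, some sequence of deterministic decision rules minimizes expected total cost among all randomized, history-dependent policies.

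**Corollary 4.2.** *Under the hypothesis of Theorem 4.1, let $x$ be strongly efficient. Let $\pi$ be any randomized, history-dependent policy, with expected $k$-period cost $C(\pi:1,k)$ from $\sigma_0$. Then*
$$C(x:1,k)\le C(\pi:1,k)+\frac{2b}{1-\alpha},\qquad k=1,2,\ldots.$$
*In particular, $x$ minimizes both the upper and the lower limit of average expected cost over all such policies.*

**Proof.** The quoted theorem gives $V_k\le C(\pi:1,k)$. Combine this with (1) and Theorem 4.1. For the last assertion, divide by $k$ and take upper or lower limits. □

## 5. Discussion.

For the deterministic theorem, the saving is one of organization: the exchange is that of [11], and an equivalent of (1) occurs inside the proof there. That proof handles a limiting strategy, an approximating subsequence, and a competitor at the same time, using optimal costs and optimal strategy sets indexed by terminal states. Lemma 3.1 involves no limit and uses only the number $V_k$. The passage to the infinite horizon is then the observation that a closed set contains its limit points.

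For the MDP theorem, the estimates themselves are replaced. The original bounds the distance between states by quoting from Seneta [9] the submultiplicativity of $\psi$ and a further norm estimate. It bounds costs separately, by expanding matrix products from period 1 and applying an inequality for three stochastic matrices that is proved in an appendix. Here the first $k$ periods matter only in that they produce two probability vectors, and both bounds are instances of (3). This also improves the constant $2bm/(1-\alpha)$ of [11] to $2b/(1-\alpha)$.

## Appendix A. Randomization and exact reachability.

It is conjectured in [11, §5] that randomized policies can provide exact reachability. If this were always so, one might hope to bypass (NR) and argue as in [8]. The equipment replacement example of [11, Appendix B] shows that it can fail under the hypothesis of Theorem 4.1.

In that example, a machine is initially working with probability $1/2$. A working machine is working one period later with probability $2/3$ if it is replaced, and with probability $1/2$ if it is kept. A failed machine must be replaced, and is then working with probability $1/3$. The two transition matrices have $\psi=1/3$ and $\psi=1/6$, so Theorem 4.1 applies for any uniformly bounded costs.

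Let $w_j$ be the probability that the machine is working after period $j$. Always replacing gives $w_j=1/2$ for all $j$. Keeping a working machine in period 1 gives $w_1=5/12$. Under any continuation, even a randomized and history-dependent one,
$$w_{j+1}\le\tfrac23w_j+\tfrac13(1-w_j)=\tfrac13(1+w_j),$$
so $w_j<1/2$ for all $j\ge1$ by induction. The path of the always-replace strategy is therefore never joined exactly. This observation concerns only reachability, and does not address the convergence of randomized efficient solutions that is also conjectured in [11].

## References

[1] Bean, J. C., R. L. Smith, J. B. Lasserre. 1990. Denumerable state nonhomogeneous Markov decision processes. *J. Math. Anal. Appl.* **153** 64–77.

[2] Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

[3] Dobrushin, R. L. 1956. Central limit theorem for nonstationary Markov chains. I. *Theory Probab. Appl.* **1** 65–80.

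[4] Halkin, H. 1974. Necessary conditions for optimal control problems with infinite horizons. *Econometrica* **42** 267–272.

[5] Hopp, W. J., J. C. Bean, R. L. Smith. 1987. A new optimality criterion for nonhomogeneous Markov decision processes. *Oper. Res.* **35** 875–883.

[6] Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

[7] Ryan, S. M., J. C. Bean, R. L. Smith. 1992. A tie-breaking rule for discrete infinite horizon optimization. *Oper. Res.* **40** S117–S126.

[8] Schochetman, I. E., R. L. Smith. 1998. Existence and discovery of average optimal solutions in deterministic infinite horizon optimization. *Math. Oper. Res.* **23** 416–432.

[9] Seneta, E. 1981. *Non-Negative Matrices and Markov Chains*. Springer-Verlag, New York.

[10] Stettner, Ł. 2025. Long run control of nonhomogeneous Markov processes. Preprint, arXiv:2506.15542.

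[11] Wachs, A. O., I. E. Schochetman, R. L. Smith. 2011. Average optimality in nonhomogeneous infinite horizon Markov decision processes. *Math. Oper. Res.* **36** 147–164.
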